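# Fast Convergence of Sequential Logarithmic Smoothing from a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential off-policy learning, a policy is repeatedly retrained on its accumulated logs and redeployed. Haddouche and Sakhi (2025) state that, under coverage and margin conditions, their adjusted Logarithmic Smoothing algorithm has excess risk $\mathcal O(m^{-1/2}k^{-\alpha})$ after $k$ batches of size $m$, for any $\alpha<1$. Their proof combines two concentration bounds, a variance lemma and an induction over deployments. We give a one-page argument that uses one supermartingale and no induction. It yields the faster rate $\mathcal O(m^{-1/2}k^{-1})$ for the same algorithm and tuning, with a smaller constant. The original statement also needs a correction: we show that it is false when $\alpha>0$ and the margin may fail on a positive fraction of contexts. We prove it in all other cases, and also whenever the faulty step of the original proof is taken as a hypothesis. In general it holds up to an additive term, whose order we show to be sharp.

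## 1 INTRODUCTION

Decision systems are often trained on logs of their own past actions. Importance weighting corrects for the way these logs were collected, but it produces heavy-tailed estimates. Logarithmic Smoothing (LS) controls these tails and leads to a PAC-Bayesian learning objective (Sakhi et al., 2024).

Haddouche and Sakhi (2025), hereafter HS, carry this approach over to repeated deployments. Their main result, Theorem 4.4, is an accelerated rate for an adjusted LS objective. They bound the estimation error of the learned policy and that of the optimal policy separately. The second bound involves the excess risks of all earlier policies, so a recursion has to be solved.

This recursion can be avoided. Wherever a predictor chooses the optimal action, it receives exactly the same estimated cost as the optimal policy. The difference of the two estimates is therefore noisy only where the predictor errs, and the margin pays for that noise directly. Working with such differences is the classical route to fast PAC-Bayesian rates (Zhang, 2006; Catoni, 2007). Our observation is that, for LS, the required exponential moment is the expectation of a simple rational function, and bounding it needs coverage of the optimal action only.

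**Contributions.** We prove a rate of $1/(\sqrt m\,k)$ for the algorithm of HS, using only the change of measure inequality and Ville's inequality. No result of HS is used. We also show by a counterexample that their Lemma 4.3 and Theorem 4.4 do not hold in the generality stated, and we identify the missing term.

**Outline.** Section 2 fixes the setting. Section 3 recalls the target statement and gives a bound that needs no margin. Section 4 deduces the accelerated rate, Section 5 presents the counterexample, and Section 6 concludes. The whole proof of the rate is in Appendices B and C.1.

## 2 FRAMEWORK

**Contextual bandits.** Contexts $x$ have law $\nu$, and the action set is finite with at least two elements. Playing $a$ in context $x$ gives a random cost $c\in[-1,0]$ with mean $c(a,x)$. We write $r=-c$ for the reward. Fix $a_\star(x)\in\arg\min_a c(a,x)$, let $\pi_\star$ be the policy that always plays $a_\star(x)$, and set $\Delta_{a,x}=c(a,x)-c(a_\star(x),x)\in[0,1]$. With $R(\pi)$ the expected cost of $\pi$, the *excess risk* and the *error probability* are

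$$D(\pi):=R(\pi)-R(\pi_\star)=\mathbb E_x\sum_a\pi(a|x)\Delta_{a,x},\qquad \operatorname{err}(\pi):=\mathbb E_x\big[1-\pi(a_\star(x)|x)\big].$$

Both are affine in $\pi$.

**Sequential framework.** At time $k\ge0$, the policy $\pi_k$ collects $n_k$ triples $(x_i,a_i,r_i)_{i\in I_k}$. They are i.i.d. conditionally on $\mathcal F_{k-1}$, the $\sigma$-algebra of the earlier batches. We write $N_k=n_0+\dots+n_k$.

**Adjusted Logarithmic Smoothing.** Each $\theta\in\Theta$ indexes a predictor $f_\theta$ and a deterministic policy $d_\theta(a|x)=\mathbf 1\{a=f_\theta(x)\}$. A distribution $Q$ on $\Theta$ induces the policy $\pi_Q=\mathbb E_{\theta\sim Q}\,d_\theta$. For $\lambda\in(0,1)$ and $i\in I_j$, let

$$w_i:=1+\frac{\lambda r_i}{\pi_j(a_i|x_i)(1-\lambda r_i)},\qquad \hat R_k(\pi):=-\frac1{\lambda N_k}\sum_{j=0}^k\sum_{i\in I_j}\pi(a_i|x_i)\log w_i .$$

Given a data-independent prior $P$ and a class $\mathcal C(\Theta)$ of distributions, Algorithm 2 of HS starts from $\pi_0=\pi_P$ and deploys $\pi_{k+1}=\pi_{\hat Q_{k+1}}$, where

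$$\hat Q_{k+1}\in\operatorname*{arg\,min}_{Q\in\mathcal C(\Theta)}\Big\{\hat R_k(\pi_Q)+\frac{\operatorname{KL}(Q,P)}{\lambda N_k}\Big\}.\tag{1}$$

As in Section 4 of HS, the minimizers exist and are measurable, and $\pi_\star=\pi_{Q^\star}$ for some $Q^\star\in\mathcal C(\Theta)$. For $\delta\in(0,1]$ we put

$$\mathcal K:=\operatorname{KL}(Q^\star,P)+\log(1/\delta).$$

We take $\mathcal K$ finite, since our bounds are otherwise trivial. The following two assumptions are those of HS.

**Assumption 2.1 (Coverage).** There is $C^\star>0$ such that $\pi_k(a_\star(x)|x)\ge C^\star$ for all $x$ and all $k\ge0$.

**Assumption 2.2 (Margin).** There are $u\in[0,1)$ and $\Delta_u>0$ such that $\nu\big(\min_{a\ne a_\star(x)}\Delta_{a,x}\ge\Delta_u\big)=1-u$.

Under both assumptions we set

$$\gamma:=\frac{3}{\Delta_u(1-u)C^\star}\ge3 .$$

**PAC-Bayesian tools.** We rely on two classical facts.

- *Change of measure* (Donsker and Varadhan, 1976). For any bounded measurable $h$ and any $Q$, $\ \mathbb E_Q\,h\le\operatorname{KL}(Q,P)+\log\mathbb E_P\,e^h$.
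- *Ville's inequality* (Ville, 1939). With probability at least $1-\delta$, a nonnegative supermartingale started at $1$ never exceeds $1/\delta$.

## 3 WARM-UP ON RELATIVE BOUNDS

### 3.1 Background: The statement and its original proof

Take $n_j=m$ for all $j$, $\alpha\in[0,1)$ and $\lambda=\lambda_m:=\frac{1-\alpha}{8\gamma\sqrt m}$. Theorem 4.4 of HS asserts that, under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, for all $k\ge0$,

$$D(\pi_{k+1})\le\frac{C_\alpha}{\sqrt m\,(k+1)^\alpha},\qquad C_\alpha:=64\gamma\,\frac{\operatorname{KL}(Q^\star,P)+\log(2/\delta)}{1-\alpha}.\tag{2}$$

Their proof has four steps.

1. A martingale bounds the risk of the learned policy by its estimate.
2. A separate supermartingale bounds the estimate of $\pi_\star$, at the price of variance terms $L(\pi_\star,\pi_j)$ for $j\le k$.
3. Their Lemma 4.3 gives $L(\pi_\star,\pi_j)\le\gamma D(\pi_j)$.
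4. A strong induction solves the resulting recursion.

Step 3 (their Appendix D.3) rests on the inequality

$$D(\pi)\ge\Delta_u(1-u)\operatorname{err}(\pi)\tag{M}$$

for the deployed policies. When $u=0$, (M) holds for every policy. When $u>0$, it does not follow from Assumption 2.2. HS argue that, conditionally on an error, the gap is at least $\Delta_u$ with probability at least $1-u$. However, conditioning on an error changes the law of the context, and a policy may make all its errors where the gap is small.

### 3.2 Towards a one-step comparison

We compare a predictor with $\pi_\star$ on the same observation. Define the affine functional

$$\Phi(\pi):=D(\pi)-\frac{2\lambda}{C^\star}\operatorname{err}(\pi).$$

**Lemma 3.1.** *Let $\lambda\in(0,1/2]$. Draw $(x,a,r)$ under a policy $\mu$ with $\mu(a_\star(x)|x)\ge C^\star$ for all $x$, and set*

$$w=1+\frac{\lambda r}{\mu(a|x)(1-\lambda r)},\qquad Z(\theta)=w^{\,d_\theta(a|x)-\pi_\star(a|x)}.$$

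*Then $\mathbb E\,Z(\theta)\le e^{-\lambda\Phi(d_\theta)}$ for every $\theta$.*

The right-hand side does not depend on $\mu$. Multiplying over observations therefore gives a bound in which the earlier policies do not appear.

**Proposition 3.2.** *Let $\lambda\in(0,1/2]$ and let Assumption 2.1 hold. With probability at least $1-\delta$, for all $k\ge0$,*

$$D(\pi_{k+1})\le\frac{2\lambda}{C^\star}\operatorname{err}(\pi_{k+1})+\frac{\mathcal K}{\lambda N_k}.\tag{3}$$

Both results are proved in Appendix B.

## 4 ACCELERATED CONVERGENCE WITHOUT RECURSION

The margin lets us absorb the error term of (3) into its left-hand side. This gives our main result, for arbitrary batch sizes.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold and let $0<\lambda\le1/(4\gamma)$. With probability at least $1-\delta$, for all $k\ge0$,*

$$D(\pi_{k+1})\le\frac65\Big(\frac{\mathcal K}{\lambda N_k}+\frac{2\lambda u}{C^\star}\Big).$$

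*On the same event, the second term can be dropped at every $k$ for which $\pi_{k+1}$ satisfies (M).*

With the tuning of HS, the bound reads as follows.

**Corollary 4.2.** *In Theorem 4.1, take $n_j=m$ and $\lambda=\lambda_m$. With probability at least $1-\delta$, for all $k\ge0$:*

1. *If $u=0$, or more generally if $\pi_{k+1}$ satisfies (M), then*
$$D(\pi_{k+1})\le\frac{C_\alpha}{6\sqrt m\,(k+1)}.$$
*In particular, (2) holds.*

2. *In all cases,*
$$D(\pi_{k+1})\le\frac{C_\alpha}{6\sqrt m\,(k+1)}+\frac{u}{10\sqrt m}.$$
*In particular, (2) holds whenever $u(k+1)^\alpha\le C_\alpha$, and so for every $k$ when $\alpha=0$.*

The proofs are in Appendix C.1. The exponent of $k+1$ is $1$ for every $\alpha$, so there is no trade-off between the rate and the constant. Theorem 4.1 also holds for the unadjusted LS objective, which is Algorithm 1 of HS (see Remark B.1).

One could instead repair the original theorem by assuming the conclusion of its variance lemma. Write $s_{a,x}=\mathbb E[r^2\mid x,a]$ and $q_x=\pi(a_\star(x)|x)$. After collecting terms, the variance term of HS is

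$$L(\pi_\star,\pi)=\mathbb E_x\Big[\sum_{b\ne a_\star(x)}\pi(b|x)\,s_{b,x}+\frac{(1-q_x)^2}{q_x}\,s_{a_\star(x),x}\Big].$$

**Proposition 4.3.** *In the setting of Corollary 4.2, suppose that $L(\pi_\star,\pi_k)\le\gamma D(\pi_k)$ for all $k\ge0$. Then, with probability at least $1-\delta$, (2) holds for all $k\ge0$.*

This variant is not needed for Theorem 4.1. We include it to cover every situation in which the original argument is valid. Its proof (Appendix C.2) still uses one supermartingale, followed by a short induction.

## 5 A COUNTEREXAMPLE

The term $\lambda u/C^\star$ in Theorem 4.1 cannot be improved by more than a constant factor.

**Proposition 5.1.** *Fix $u\in(0,1)$ and $C^\star\in(0,1/20]$. Put $\gamma=3/((1-u)C^\star)$ and fix $0<\lambda\le1/(4\gamma)$. There is a problem with two contexts, two actions and two predictors such that:*

- *Assumptions 2.1 and 2.2 hold with $\Delta_u=1$, and every policy of the class satisfies the coverage bound;*
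- *$\operatorname{KL}(Q^\star,P)=\log(1/C^\star)$;*
- *with some probability $\rho>0$, $\ D(\pi_k)\ge\dfrac{\lambda u}{7C^\star}$ for all $k\ge0$.*

The proof is in Appendix D. Smoothing penalizes rarely played actions more heavily, and on contexts with a small gap this bias can outweigh the gap forever.

Now take $\lambda=\lambda_m$ with any $m$ and any $\alpha\in(0,1)$, and choose $\delta<\rho$. The right-hand side of (2) tends to zero, so with probability greater than $\delta$ the bound fails for large $k$. Thus Theorem 4.4 of HS, as printed, is valid exactly for the parameter values $u=0$ or $\alpha=0$. Corollary 4.2 proves both cases.

## 6 CONCLUSION

Comparing each predictor with the optimal policy before applying concentration reduces the analysis of sequential LS to one moment computation. It removes the second deviation bound, the variance lemma and the induction, and it improves $k^{-\alpha}$ to $k^{-1}$. When the margin fails on some contexts, a fixed $\lambda$ can leave a permanent bias. A natural next step is to analyze schedules in which $\lambda$ decreases across deployments.

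---

# APPENDIX

## A EXTENDED RELATED WORK

**Off-policy learning.** Gabbianelli et al. (2024) and Sakhi et al. (2024) showed that one-sided smoothing of importance weights makes coverage of the comparator sufficient. PAC-Bayesian bounds on importance-weighted *differences* appear in Seldin et al. (2011). Futami and Fujisawa (2026) combine such differences with a positive gap in multi-armed bandits. These last two works bound the propensities of all actions from below, which Lemma 3.1 does not require.

**Sequential off-policy learning.** The closest work is HS, to whom the algorithm, the assumptions and the target bound are due. Zenati et al. (2023) and Girard et al. (2025) obtain fast rates for different, variance-penalized algorithms under a Hölderian error bound. Like HS, they feed the excess risks of earlier policies back into the bound. Proposition 5.1 is reminiscent of the trapping of the constant-step two-armed bandit algorithm (Lamberton et al., 2004), although in our example the optimal action remains covered.

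**PAC-Bayes learning.** Applying the change of measure to an excess loss is standard (Zhang, 2006; Catoni, 2007; Grünwald and Mehta, 2020). So is obtaining uniformity in time from Ville's inequality (Haddouche and Guedj, 2023; Chugg et al., 2023). Bounding the error probability by the excess risk is the usual margin argument from classification (Tsybakov, 2004; Massart and Nédélec, 2006).

## B PROOFS OF SECTION 3

### B.1 Proof of Lemma 3.1

Condition on $x$, and write $b=f_\theta(x)$, $a_\star=a_\star(x)$ and $p=\mu(a_\star|x)$. If $b=a_\star$, then $Z(\theta)=1$.

If $b\ne a_\star$, then $Z(\theta)$ equals $w$ when $a=b$, equals $1/w$ when $a=a_\star$, and equals $1$ otherwise. In the first two cases we have, respectively,

$$\mu(b|x)\,(w-1)=\frac{\lambda r}{1-\lambda r}\le\lambda r+2\lambda^2r^2,$$

$$p\Big(1-\frac1w\Big)=\frac{\lambda r}{1+\lambda r(1/p-1)}\ge\lambda r-\Big(\frac1p-1\Big)\lambda^2r^2 .$$

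Averaging over the action and the reward, with $s_{a,x}=\mathbb E[r^2\mid x,a]\le1$, gives

$$\mathbb E[Z(\theta)\mid x]\le1-\lambda\Delta_{b,x}+\lambda^2\Big[2s_{b,x}+\Big(\frac1p-1\Big)s_{a_\star,x}\Big].\tag{4}$$

This remains true when $\mu(b|x)=0$, since action $b$ then contributes zero and our upper bound on its contribution is nonnegative.

The bracket in (4) is at most $1+1/p\le2/C^\star$. Integrating over $x$ yields $\mathbb E\,Z(\theta)\le1-\lambda\Phi(d_\theta)\le e^{-\lambda\Phi(d_\theta)}$. $\qquad\square$

### B.2 Proof of Proposition 3.2

Let $Z_i(\theta)=w_i^{\,d_\theta(a_i|x_i)-\pi_\star(a_i|x_i)}$, and define $M_{-1}=1$ and

$$T_k(\theta)=\sum_{j=0}^k\sum_{i\in I_j}\log Z_i(\theta),\qquad M_k=\mathbb E_{\theta\sim P}\exp\big(T_k(\theta)+\lambda N_k\Phi(d_\theta)\big).$$

Given $\mathcal F_{k-1}$, the factors $Z_i(\theta)e^{\lambda\Phi(d_\theta)}$, $i\in I_k$, are independent. By Lemma 3.1 with $\mu=\pi_k$, each has mean at most $1$. By Tonelli's theorem, $(M_k)$ is a nonnegative supermartingale. Hence, with probability at least $1-\delta$, we have $M_k\le1/\delta$ for all $k$.

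Next, $\mathbb E_QT_k=\lambda N_k\big(\hat R_k(\pi_\star)-\hat R_k(\pi_Q)\big)$ for every $Q$. Comparing $\hat Q_{k+1}$ with $Q^\star$ in (1) therefore gives

$$\operatorname{KL}(\hat Q_{k+1},P)-\mathbb E_{\hat Q_{k+1}}T_k\le\operatorname{KL}(Q^\star,P).$$

For a given sample, the exponent in $M_k$ is bounded in $\theta$. Since $\Phi$ is affine, the change of measure inequality gives, on the event above,

$$\lambda N_k\Phi(\pi_{k+1})\le\operatorname{KL}(\hat Q_{k+1},P)-\mathbb E_{\hat Q_{k+1}}T_k+\log M_k\le\mathcal K .$$

This is (3). $\qquad\square$

**Remark B.1.** Unadjusted LS uses $w=1+\lambda r/\mu(a|x)$. The two quantities computed before (4) then become $\lambda r$ and $\lambda r/(1+\lambda r/p)\ge\lambda r-\lambda^2/p$. The bracket in (4) is replaced by $1/p\le2/C^\star$, so Lemma 3.1, Proposition 3.2 and Theorem 4.1 hold unchanged.

## C PROOFS OF SECTION 4

### C.1 Proofs of Theorem 4.1 and Corollary 4.2

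*Proof of Theorem 4.1.* The condition $\lambda\le1/(4\gamma)$ gives $\lambda\le1/2$ and $2\lambda/C^\star\le\Delta_u(1-u)/6$.

Outside a set of contexts of mass $u$, each error costs at least $\Delta_u$. Every policy therefore satisfies $\operatorname{err}(\pi)\le u+D(\pi)/\Delta_u$, and so

$$\frac{2\lambda}{C^\star}\operatorname{err}(\pi)\le\frac{D(\pi)}6+\frac{2\lambda u}{C^\star}.$$

If $\pi$ satisfies (M), the left-hand side is at most $D(\pi)/6$. Substituting either bound into (3) and rearranging proves the theorem. $\qquad\square$

*Proof of Corollary 4.2.* We have $\lambda_m\le1/(4\gamma)$, $N_k=(k+1)m$ and $\gamma C^\star\ge3$. Thus

$$\frac65\cdot\frac{\mathcal K}{\lambda_mN_k}=\frac{48\,\gamma\mathcal K}{5(1-\alpha)\sqrt m\,(k+1)}\le\frac{C_\alpha}{6\sqrt m\,(k+1)},\qquad \frac65\cdot\frac{2\lambda_mu}{C^\star}\le\frac u{10\sqrt m}.$$

The claims about (2) follow from $(k+1)^\alpha\le k+1$, $\ \frac16+\frac1{10}<1$ and $C_\alpha\ge192\log2>1$. $\qquad\square$

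### C.2 Proof of Proposition 4.3

We keep the bracket in (4) instead of bounding it. With $q_x=\pi(a_\star(x)|x)$ and $p_x=\mu(a_\star(x)|x)$, set

$$V(\pi,\mu)=\mathbb E_x\Big[2\sum_{b\ne a_\star(x)}\pi(b|x)s_{b,x}+(1-q_x)\Big(\frac1{p_x}-1\Big)s_{a_\star(x),x}\Big].$$

This is affine in $\pi$, and (4) gives $\mathbb E\,Z(\theta)\le\exp\big(-\lambda D(d_\theta)+\lambda^2V(d_\theta,\mu)\big)$.

In the definition of $M_k$, replace $N_k\Phi(d_\theta)$ by $m\sum_{j=0}^k\big(D(d_\theta)-\lambda V(d_\theta,\pi_j)\big)$. The $j$-th summand is bounded and $\mathcal F_{j-1}$-measurable, so the argument of Appendix B.2 applies. Writing $D_j=D(\pi_j)$, we get, with probability at least $1-\delta$ and for all $k$,

$$(k+1)D_{k+1}\le\lambda\sum_{j=0}^kV(\pi_{k+1},\pi_j)+\frac{\mathcal K}{\lambda m}.$$

For $p,q\in(0,1]$, replacing both by their minimum shows that $(1-q)(1/p-1)\le(1-q)^2/q+(1-p)^2/p$. Hence

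$$V(\pi_{k+1},\pi_j)\le2L(\pi_\star,\pi_{k+1})+L(\pi_\star,\pi_j)\le\gamma(2D_{k+1}+D_j).$$

Let $A=C_\alpha/\sqrt m$. For $\lambda=\lambda_m$ we have $\lambda\gamma\le(1-\alpha)/8$, $\ \lambda\gamma D_0\le A/8$ and $\mathcal K/(\lambda m)\le A/8$. Therefore

$$\frac34(k+1)D_{k+1}\le\frac A4+\frac{1-\alpha}8\sum_{j=1}^kD_j .$$

Suppose that $D_j\le Aj^{-\alpha}$ for $1\le j\le k$, which is vacuous for $k=0$. Since $\sum_{j=1}^kj^{-\alpha}\le k^{1-\alpha}/(1-\alpha)$, the right-hand side is at most $\frac38A(k+1)^{1-\alpha}$. Thus $D_{k+1}\le A(k+1)^{-\alpha}$, and (2) follows by induction. $\qquad\square$

## D PROOF OF PROPOSITION 5.1

**The problem.** Write $C=C^\star$ and $\varepsilon=\lambda/(6C)$. Since $\lambda\le C/12$, we have $\varepsilon<1$. The rewards are deterministic:

| Context | Mass | Reward of action 1 | Reward of action 2 |
|---|---|---|---|
| easy | $1-u$ | $1$ | $0$ |
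| hard | $u$ | $1$ | $1-\varepsilon$ |

Let $\Theta=\{\theta_\star,\theta'\}$. The predictor $\theta_\star$ always plays action 1. The predictor $\theta'$ plays action 1 on the easy context and action 2 on the hard one. Take $P(\theta_\star)=C$ and $\mathcal C(\Theta)=\{Q:Q(\theta_\star)\ge C\}$, and let $Q^\star$ be the point mass at $\theta_\star$. The first two claims of the proposition are immediate, and

$$D(\pi_0)=u(1-C)\varepsilon\ge\frac{\lambda u}{7C}.$$

It remains to show that, with positive probability, $\pi_k=\pi_0$ for all $k$.

**The update.** In the notation of Appendix B.2, $T_k(\theta_\star)=0$. So (1) maximizes $Q(\theta')T_k(\theta')-\operatorname{KL}(Q,P)$ subject to $Q(\theta')\le P(\theta')$. Whenever $T_k(\theta')\ge0$, the unique maximizer is $P$.

**The drift.** Put $t=\lambda/(1-\lambda)$, so that $\lambda\le t\le\lambda+2\lambda^2$ and $t/C\le1/2$. We use $\log(1+y)\ge y-y^2/2$ for $y\ge0$, and $\log(1+y)\le y-y^2/3$ for $0\le y\le1/2$. Under $\pi_0$,

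$$\begin{aligned}
\frac1u\,\mathbb E\log Z(\theta')&\ge(1-C)\log\Big(1+\frac{\lambda(1-\varepsilon)}{1-C}\Big)-C\log\Big(1+\frac tC\Big)\\
&\ge\big(\lambda-\lambda\varepsilon-\lambda^2\big)-\Big(\lambda+2\lambda^2-\frac{\lambda^2}{3C}\Big)\\
&=\lambda^2\Big(\frac1{6C}-3\Big)>0 .
\end{aligned}$$

**The trap.** Draw an infinite i.i.d. sample under $\pi_0$, and feed it to the algorithm for as long as the algorithm deploys $\pi_0$. Let $W_n$ be the sum of the first $n$ values of $\log Z(\theta')$.

By the strong law of large numbers, $W_n\to+\infty$, so the walk attains its minimum almost surely. Hence, for some fixed $n$, the event $\{W_{n+l}\ge W_n\text{ for all }l\}$ has probability $\rho>0$. The increments are i.i.d., so the event $\{W_l\ge0\text{ for all }l\}$ also has probability $\rho$. On that event, induction on $k$ gives $T_k(\theta')=W_{N_k}\ge0$ and $\pi_{k+1}=\pi_0$ for every $k$. $\qquad\square$

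The same example contradicts Lemma 4.3 of HS directly. Here $L(\pi_\star,\pi_0)\ge u(1-C)^2/C$, so $L(\pi_\star,\pi_0)/D(\pi_0)\ge6(1-C)/\lambda>\gamma$.
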